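# Decentralized Optimization via Quantized Barrier Newton Steps with Exact Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus optimization in $\mathbb R^n$ over a directed network of $N$ nodes that exchange finitely many bits. Du, Johansson and Rikos gave a quantized version of RC-ALADIN that approaches a neighborhood of the optimum at an unspecified linear rate when the costs are smooth and strongly convex. We give a deterministic algorithm whose objective error tends to zero for arbitrary convex costs. Its error bound contracts by $1/(1+\delta)$ per iteration, where $\delta=1/(25\sqrt{N(n+2)})$. For a fixed number of nodes, relative accuracy $\varepsilon$ takes $O(\sqrt n\log(n/\varepsilon))$ iterations and $O(n^2\log(n/\varepsilon))$ bits per link. Compared with the cutting-plane protocols in the literature, this saves a factor $\sqrt n$ in iterations and at least a logarithmic factor in bits. We also show that, with messages of polynomial length, no deterministic protocol can raise $\delta$ above $n^{-1/3}$ by more than logarithmic factors.

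## I. Introduction

In networked control and learning, nodes often need to minimize the sum of their private costs. Communication then has two prices. Every exchange causes a delay, and every bit uses bandwidth. This paper bounds both at once, without relying on a condition number.

**Existing Literature.** Du, Johansson and Rikos [1] combine Reduced Consensus ALADIN (RC-ALADIN) with finite-time quantized averaging. Their main theorem asserts linear convergence to a neighborhood for smooth, strongly convex costs whose smoothness constants are unavailable. The framework is developed further in [2]. The related ADMM and momentum methods [3], [4] also stop at a neighborhood. Shrinking the quantizer gives exact linear convergence [5]–[8], but at rates that deteriorate with the conditioning of the problem.

Bounds free of a condition number come from cutting planes. For two nodes, Tsitsiklis and Luo [9] use $O(n\log(1/\varepsilon))$ exchanges and $O(n^2\log(1/\varepsilon)\log(n/\varepsilon))$ bits. They also show that $\Omega(n\log(1/\varepsilon))$ bits are necessary. Ghadiri et al. [10, Theorem 1.13] use $O(Nn^2W\log(Nn/\varepsilon))$ broadcast bits, given subgradients of word length $W=O(\log n)$.

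**Main Contributions.**

**A.** We give a two-layer algorithm for strongly connected digraphs that converges linearly to the exact optimal value. Its rate is explicit, and it needs neither smoothness nor strong convexity (Theorem 1). For strongly convex costs with locally Lipschitz gradients, the Lyapunov function of [1] tends to zero at the same rate (Corollary 1).

**B.** We bound the traffic on every link. For $N=O(n)$ it is $O(Nn^2\log(Nn/\varepsilon))$ bits, with no word-length factor, in $O(\sqrt{Nn}\log(Nn/\varepsilon))$ iterations (Theorem 1).

**C.** We prove that the rate must depend polynomially on $n$, even for two nodes with smooth, strongly convex costs and unlimited local computation (Theorem 2).

## II. Notation and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For $H\succ0$, let $\|h\|_H=(h^\top Hh)^{1/2}$. A superscript $[k]$ marks the iteration and a superscript $+$ marks an updated value. All constants in $O(\cdot)$ are absolute.

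**Graph Theory.** The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and diameter $D$. In *flooding*, each node first sends its own packet to its out-neighbors. In each later time step it forwards the packets that it has just seen for the first time, ordered by origin. After $D$ steps all nodes hold all packets, and each packet has crossed each link at most once. The schedule is the same in every flooding, so origin labels are needed only the first time.

**Quantization.** Put $d=n+1$. Our codebook is a fixed $1/4$-net $\mathcal U$ of the unit sphere in $\mathbb R^d$ with $|\mathcal U|\le9^d$. A codeword therefore takes $O(n)$ bits. For every vector $a$ and symmetric matrix $S$ [11, Lemmas 5.2–5.4],

$$\|a\|\le\tfrac43\max_{u\in\mathcal U}u^\top a,\qquad \|S\|\le2\max_{u\in\mathcal U}|u^\top Su|. \tag{1}$$

## III. Problem Formulation

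Only node $i$ knows the cost $f_i:\mathbb R^n\to\mathbb R$. By sending bit strings along the edges of $\mathcal G$, the nodes must solve

$$f^*=\min_{z\in X}f(z),\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad X=[-R,R]^n. \tag{2}$$

The unconstrained strongly convex problem of [1] is a special case, because the nodes can compute a box that contains its solution (Corollary 1). As in [9], we count iterations and bits. Local computation is exact and is not charged.

## IV. Preliminaries of RC-ALADIN and Barrier Functions

With penalty $\rho>0$, RC-ALADIN performs the updates

$$\begin{aligned}
x_i^+&=\arg\min_x\ f_i(x)+\lambda_i^\top x+\tfrac\rho2\|x-z\|^2, & g_i&=\rho(z-x_i^+)-\lambda_i,\\
z^+&=\tfrac1N\textstyle\sum_i(x_i^+-g_i/\rho), & \lambda_i^+&=\rho(x_i^+-z^+)-g_i .
\end{aligned}$$

The second line solves a consensus quadratic program (QP) with Hessians $\rho I$. Let $(z^*,\lambda^*)$ be the primal-dual solution and set

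$$\mathcal L(z,\lambda)=\rho^{-1}\sum_i\|\lambda_i-\lambda_i^*\|^2+\rho N\|z-z^*\|^2 .$$

For averaging at quantization level $\Delta$, Theorem 1 of [1] states that some $\delta>0$ satisfies

$$\mathcal L^+\le\frac{\mathcal L+24\rho M_zN\Delta}{1+\delta}, \tag{3}$$

where $M_z$ is an assumed bound on $\|z-z^*\|$.

Refining $\Delta$ cannot give exact linear convergence for all differentiable, strongly convex costs. To see this, run the unquantized method with $f_i(x)=\frac12x^2+\frac23|x|^{3/2}$, $\lambda_i=0$ and $0<|z|\le1/(4\rho^2)$. Then $x_i^+$ lies between $0$ and $z$, and $|x_i^+|\le\rho^2z^2$. Also $\lambda_i^+=0$ and $z^+=2x_i^+-z$. Hence $0\le1/|z^+|-1/|z|\le4\rho^2$, so the error decays no faster than $1/k$.

We therefore keep the consensus QP but build it from barrier functions. Let $\phi$ be a $\nu$-self-concordant barrier on a bounded open convex set $\Omega$. Write $H(w)=\nabla^2\phi(w)$, $\|\cdot\|_w=\|\cdot\|_{H(w)}$ and $\|\cdot\|_w^*=\|\cdot\|_{H(w)^{-1}}$. We use the following standard facts [12, Sections 4.1–4.2].

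- **(B1)** If $r=\|h\|_w<1$, then $w+h\in\Omega$ and $(1-r)^2H(w)\preceq H(w+h)\preceq(1-r)^{-2}H(w)$. Moreover, $\|\nabla\phi(w+h)-\nabla\phi(w)-H(w)h\|_w^*\le r^2/(1-r)$.
- **(B2)** $\|\nabla\phi(w)\|_w^*\le\sqrt\nu$.
- **(B3)** If $w\pm h\in\Omega$, then $\|h\|_w\le\nu+2\sqrt\nu\le3\nu$.
- **(B4)** If $\tau>0$ and $\|\tau c+\nabla\phi(w)\|_w^*\le1/10$, then $c^\top w-\inf_{v\in\Omega}c^\top v\le2\nu/\tau$.

Affine substitutions preserve the parameter $\nu$, and parameters add when barriers are added.

## V. Decentralized Barrier Newton Method with Efficient Communication

**Assumption 1.** *The digraph $\mathcal G$ is strongly connected. Each node knows $D$, $N$ and its own label.*

**Assumption 2.** *Each $f_i$ is convex. The nodes know $R$ and a number $B>0$ such that $\max_Xf_i-\min_Xf_i\le B$ for all $i$.*

Assumption 1 adds labels and knowledge of $N$ to the network assumption of [1]. A valid $B$ always exists and can be found by one max-consensus.

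In the algorithm and its analysis, we replace $f_i(x)$ by $(f_i(Rx)-\min_Xf_i)/B$. Thus $X=[-1,1]^n$ and $0\le f_i\le1$ on $X$. Define

$$\Omega_i=\{(z,t)\in(-1,1)^n\times\mathbb R:\ f_i(z)<t<3\}\subset\mathbb R^d .$$

Node $i$ equips $\Omega_i$ with the barrier $\phi_i$ of Lemma 1 below. For $w=(z,t_1,\dots,t_N)$, put

$$P_iw=(z,t_i),\qquad c^\top w=\frac1N\sum_it_i,\qquad \phi(w)=\sum_i\phi_i(P_iw).$$

Then $\phi$ is a barrier on $\Omega=\{w:P_iw\in\Omega_i\text{ for all }i\}$ with parameter $\nu=N(n+2)$, and $\inf_\Omega c^\top w=f^*$. We fix

$$\delta=\frac1{25\sqrt\nu},\quad \Delta=\frac1{80},\quad \sigma=\frac1{200\sqrt N},\quad \tau_0=\frac1{120\sqrt\nu},\quad k_0=1+\left\lceil\frac{\ln(480\nu^2)}\delta\right\rceil .$$

### A. Algorithm Development

All nodes keep identical copies of $w$ and of estimates $(\hat g_i,M_i)$ of the gradient and Hessian of each $\phi_i$.

---

**Algorithm 1. Quantized Decentralized Barrier Newton Method**

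**Initialization.** Set $w^{[0]}=(0,2,\dots,2)$, where $0\in\mathbb R^n$. Node $i$ rounds the entries of $\nabla\phi_i(0,2)$ and $\nabla^2\phi_i(0,2)$ down to multiples of $1/(1000\nu^2)$. It floods the result as $(\hat g_i,M_i)$. All nodes set $b^{[0]}=-\sum_iP_i^\top\hat g_i$ and

$$b^{[k]}=\begin{cases}(1-\delta)^kb^{[0]},&k<k_0,\\ \tau_0(1+\delta)^{k-k_0}c,&k\ge k_0.\end{cases}$$

**Iteration.** For $k=0,1,\dots$, each node $i$ does the following.

1. Set $w^{[k+1]}=w^{[k]}+h$, where $h$ solves the consensus QP
$$\min_h\ (b^{[k]})^\top h+\sum_j\Big(\hat g_j^\top P_jh+\tfrac12\|P_jh\|_{M_j}^2\Big).$$
2. Run Algorithm 2 at $y=P_iw^{[k+1]}$.

**Output.** The common estimate $\hat z^{[k]}$ is the $z$-part of $w^{[k]}$, multiplied by $R$ to restore the original units.

---

During the first $k_0$ iterations the nodes move toward the minimizer of $\phi$. Afterwards they follow the central path of (2). The inner layer keeps the shared derivatives accurate enough for this purpose.

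---

**Algorithm 2. Finite-time Quantized Derivative Tracking**

**Input.** The private values $g_i=\nabla\phi_i(y)$ and $H_i=\nabla^2\phi_i(y)$, and the shared pair $(\hat g_i,M_i)$. Throughout, $Z=M_i^{-1/2}H_iM_i^{-1/2}$ refers to the current $M_i$.

1. While some $u\in\mathcal U$ has $|u^\top Zu-1|>2\Delta$, put $s=-\Delta\,\mathrm{sign}(u^\top Zu-1)$, record $(s,u)$, and set
$$M_i^{-1}\leftarrow M_i^{-1/2}(I+suu^\top)M_i^{-1/2}.$$
2. While some $u\in\mathcal U$ has $u^\top M_i^{-1/2}(g_i-\hat g_i)>\sigma$, record $u$ and set $\hat g_i\leftarrow\hat g_i+\sigma M_i^{1/2}u$.
3. Flood all records as one packet. Replay the records of every other node $j$ to update $(\hat g_j,M_j)$.

---

A record consists of a codeword and a two-bit tag. Three tags identify the kinds of correction, and the fourth ends the packet. Both loops are local, so each outer iteration needs only one flooding.

**Comparison with Previous Works.** Let $\Lambda=\ln(\nu B/\varepsilon)$. The table lists the cost of reaching objective error $\varepsilon$, with Lipschitz constants and domain sizes normalized in the cited results.

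| Method | Local costs | Iterations | Bits |
|---|---|---|---|
| [1] | smooth, strongly convex | neighborhood only | no bound given |
| [9], $N=2$ | convex, Lipschitz | $O(n\Lambda)$ | $O(n^2\Lambda^2)$ |
| [10] | convex, Lipschitz, $W$-bit subgradients | $O(Nn\Lambda)$ oracle calls | $O(Nn^2W\Lambda)$ |
| Algorithm 1 | convex | $O(\sqrt{Nn}\,\Lambda)$ | $O((Nn^2+(Nn)^{3/2})\Lambda)$ |

The two-layer structure comes from [1], and two-phase path following is classical [12]. The barrier is the canonical barrier of Hildebrand [13] and Fox [14]. Laddha, Lee and Vempala [15] named property (4) below *strong self-concordance* and observed that this barrier has it. Vladu [16], building on [17], used the property to amortize rank-one preconditioner updates in a centralized interior-point method. We adapt that idea to bit counting, with the potential of Byrd and Nocedal [18]. Compressed Hessians for smooth problems appear in [19], [20], and a distributed interior-point method for linear programs appears in [10].

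The new point is that a fixed codebook with $O(1)$ bits per coordinate can track the barrier derivatives of any convex cost. Moreover, all corrections for one Newton step travel in one exchange.

### B. Convergence Analysis

The first lemma limits how fast the Hessians move. The second measures the progress made by each correction.

**Lemma 1.** *The set $\Omega_i$ has an $(n+2)$-self-concordant barrier $\phi_i$ whose Hessian $H$ satisfies, at every point and for every direction $h$,*

$$\|H^{-1/2}\,\mathrm DH[h]\,H^{-1/2}\|_F\le2\|h\|_H, \tag{4}$$

*where $\mathrm DH[h]$ is the directional derivative.*

*Proof.* By [14, Theorems 1.3–1.5], every proper open convex cone in $\mathbb R^m$ has a smooth $m$-self-concordant barrier $\Psi$ with three properties:

- $\det\nabla^2\Psi=e^{2\Psi}$;
- $\Psi(sy)=\Psi(y)-m\ln s$ for $s>0$;
- the metric $G=\nabla^2\Psi$ has nonpositive Ricci curvature.

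The Ricci tensor of a Hessian metric is given by

$$4\,\mathrm{Ric}(h,h)=\|G^{-1/2}\mathrm DG[h]G^{-1/2}\|_F^2-\mathrm D^3\Psi[h,h,G^{-1}\nabla\ln\det G].$$

The first two properties give $G^{-1}\nabla\ln\det G=2G^{-1}\nabla\Psi=-2y$ and $\mathrm D^3\Psi[h,h,y]=-2\|h\|_G^2$. The subtracted term is therefore $4\|h\|_G^2$, and $G$ satisfies (4).

Apply this to the cone over $\Omega_i\times\{1\}$, and set $\phi_i(y)=\Psi(y,1)$. Then $H=E^\top GE$, where $Eh=(h,0)$. The matrix in (4) equals $U^\top G^{-1/2}\mathrm DG[Eh]G^{-1/2}U$ with $U=G^{1/2}EH^{-1/2}$. Since $U^\top U=I$, the Frobenius norm does not increase. ∎

Define the nonnegative potential

$$V(H,M)=\operatorname{tr}(M^{-1}H)-\ln\det(M^{-1}H)-d .$$

**Lemma 2.** *Each correction in Step 1 of Algorithm 2 lowers $V(H_i,M_i)$ by at least $\Delta^2$. Each correction in Step 2 lowers $\|g_i-\hat g_i\|^2_{M_i^{-1}}$ by at least $\sigma^2$. Both loops stop, and then*

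$$\tfrac{19}{20}M_i\preceq H_i\preceq\tfrac{21}{20}M_i,\qquad \|g_i-\hat g_i\|_{H_i^{-1}}\le2\sigma. \tag{5}$$

*Proof.* Step 1 preserves positive definiteness and changes $V$ by

$$s\,u^\top Zu-\ln(1+s)\le s(u^\top Zu-1)+s^2\le-\Delta^2 .$$

Step 2 replaces $a=M_i^{-1/2}(g_i-\hat g_i)$ by $a-\sigma u$. Since $u^\top a>\sigma$, we have $\|a-\sigma u\|^2\le\|a\|^2-\sigma^2$. Both loops therefore stop. At that point (1) gives $\|Z-I\|\le4\Delta=1/20$ and $\|a\|\le4\sigma/3$, which imply (5). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\nu=N(n+2)$ and $\delta=1/(25\sqrt\nu)$. For every $k\ge0$, the common estimate of Algorithm 1 satisfies*

$$f(\hat z^{[k]})-f^*\le\varepsilon_k:=\frac{(20\nu)^4B}{(1+\delta)^k}. \tag{6}$$

*Each iteration takes $D$ time steps. During the initialization and the first $k$ iterations, each link carries*

$$O\Big(Nn^2\ln\nu+k\big(n\sqrt{Nn}+Nn\big)\Big) \tag{7}$$

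*bits. Consequently, any error $\varepsilon\in(0,B]$ is reached with*

$$O\Big(\sqrt{Nn}\,\ln\frac{\nu B}{\varepsilon}\Big)\ \text{iterations}\quad\text{and}\quad O\Big(\big(Nn^2+(Nn)^{3/2}\big)\ln\frac{\nu B}\varepsilon\Big)\ \text{bits per link}.$$

*Proof.* See Appendix I. ∎

**Remark 1.** Unlike (3), the bound (6) has no quantization floor, and its rate is the same for all costs. The levels $\Delta$ and $\sigma$ never change. The resolution improves because codewords are interpreted in the metrics $M_i$.

**Remark 2.** Theorem 1 concerns communication only. The canonical barrier is defined by a Monge–Ampère equation, and we claim no efficient way to evaluate it. The gain in bits over [10] holds for $N=O(n)$. For much larger $N$, the term $(Nn)^{3/2}$ dominates.

**Adding Strong Convexity.** We now return to the setting of [1].

**Corollary 1.** *Let Assumption 1 hold, and let each $f_i$ be differentiable and $\mu_i$-strongly convex. Put $\mu=\frac1N\sum_i\mu_i$. By max-consensus, choose an integer $R>\max_i2\|\nabla f_i(0)\|/\mu_i$ and then an integer $B$ as in Assumption 2. The unconstrained minimizer $z^*$ satisfies*

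$$\|\hat z^{[k]}-z^*\|^2\le2\varepsilon_k/\mu .$$

*Suppose also that the gradients are $L$-Lipschitz on $X$, where $L$ need not be known. Then, with $\hat\lambda_i^{[k]}=-\nabla f_i(\hat z^{[k]})$ and any $\rho>0$,*

$$\mathcal L(\hat z^{[k]},\hat\lambda^{[k]})\le\frac{2N}\mu\Big(\frac{L^2}\rho+\rho\Big)\varepsilon_k .$$

*Proof.* If $\|x\|\ge R$, strong convexity gives $f_i(x)>f_i(0)$ for every $i$. Hence $z^*\in X$. Now combine (6) with $f(z)-f^*\ge\frac\mu2\|z-z^*\|^2$ and $\lambda_i^*=-\nabla f_i(z^*)$. ∎

## VI. A Limit on the Convergence Rate

The rate in (6) depends on the dimension. We show that some polynomial dependence is unavoidable. Consider any deterministic protocol in which two nodes alternately send a total of $k$ messages, each of at most $\beta$ bits. Each node then outputs a point of $X$. Messages and outputs may depend arbitrarily on the node's whole cost and on the earlier messages.

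**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $k,\beta\ge1$, and suppose that*

$$\theta:=C\Big(\frac{\ln n\,\ln(2k\beta)}{n}\Big)^{1/3}\le\frac1{16}.$$

*For every such protocol there are infinitely differentiable, strongly convex costs, satisfying Assumption 2 with $R=1$ and $B=4n$, for which one of the outputs $\hat z$ has*

$$f(\hat z)-f^*\ge\frac{\theta B}{64n}(1-4\theta)^{2k+4}.$$

*Proof.* See Appendix II. ∎

Take $k=n$ and let $\beta$ be polynomial in $n$. Any guarantee of the form $\mathrm{poly}(n)\,B(1+\delta)^{-k}$ must then have $\delta=O(n^{-1/3}\ln^{2/3}n)$. For two nodes, Algorithm 1 attains $\delta=\Omega(n^{-1/2})$ with such messages.

The exponent $1/3$ also appears in Nemirovski's bound for parallel oracle queries [21]. That bound does not cover nodes that know their whole cost. Our proof uses a pointer-chasing adversary in the style of Nisan and Wigderson [22]. Pointer chasing was applied to low-dimensional linear programs in [23].

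## VII. Conclusions and Future Directions

Tracking barrier derivatives with a fixed codebook gives exact linear convergence for all convex costs on strongly connected digraphs. For a fixed number of nodes, each further digit of accuracy costs $O(\sqrt n)$ iterations and $O(n^2)$ bits per link. We have not determined the best exponent of $n$ in the rate, which for two nodes lies between $1/3$ and $1/2$. Other natural goals are a weaker dependence on $N$ and efficient local computation.

## Appendix I. Proof of Theorem 1

We work in normalized units. The sets $\Omega$ and $\Omega_i$ have diameter at most $\sqrt{4n+9N}\le3\sqrt\nu$. They contain the open unit balls around $w^{[0]}$ and $(0,2)$, respectively. By (B1) and (B3), the Hessian $H$ of $\phi$, or of any $\phi_i$, satisfies

$$H\succeq\frac1{9\nu}I\ \text{ everywhere},\qquad H\preceq9\nu^2I\ \text{ at the initial point}. \tag{8}$$

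**(a) Initialization.** Rounding gives $\|M_i-H_i\|\le d/(1000\nu^2)\le1/(1000\nu)$. By (8), $0.991H_i\preceq M_i\preceq1.009H_i$. Likewise,

$$\|g_i-\hat g_i\|_{H_i^{-1}}\le\frac{3\sqrt{\nu d}}{1000\nu^2}\le2\sigma .$$

Thus (5) holds initially. By Lemma 2, it holds again after each call to Algorithm 2.

By (8) and (B2), all the rounded entries have size $O(\nu^2)$. The initial packets, including their labels, therefore total $O(Nn^2\ln\nu)$ bits.

**(b) Path following.** At the current point $w$, let

$$H=\sum_iP_i^\top H_iP_i,\qquad M=\sum_iP_i^\top M_iP_i,\qquad e=\sum_iP_i^\top(\hat g_i-g_i).$$

Every $h$ satisfies $\|h\|_w^2=\sum_i\|P_ih\|_{H_i}^2$. So (5) and the Cauchy–Schwarz inequality give

$$\|H^{1/2}M^{-1}H^{1/2}-I\|\le\tfrac1{20},\qquad \|e\|_w^*\le2\sigma\sqrt N=\tfrac1{100}. \tag{9}$$

We prove by induction that $w^{[k]}\in\Omega$ and

$$\|b^{[k]}+\nabla\phi(w^{[k]})\|^*_{w^{[k]}}\le\tfrac1{10}. \tag{10}$$

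For $k=0$ the vector in (10) is $-e$, so (9) applies.

Assume (10), and write $w=w^{[k]}$, $b=b^{[k]}$ and $p=b+\nabla\phi(w)+e$. The QP has solution $h=-M^{-1}p$. Since $\|p\|_w^*\le0.11$, (9) gives

$$\|h\|_w\le1.05\cdot0.11<\tfrac18,\qquad \|p+Hh\|_w^*\le0.0055. \tag{11}$$

In particular, $w^+=w+h\in\Omega$. Decompose

$$b+\nabla\phi(w^+)=(p+Hh)-e+\big(\nabla\phi(w^+)-\nabla\phi(w)-Hh\big).$$

By (B1),

$$\|b+\nabla\phi(w^+)\|_{w^+}^*\le\tfrac87\big(0.0055+0.01+\tfrac1{56}\big)<\tfrac1{20}.$$

It remains to show that $\|b^{[k+1]}-b\|_{w^+}^*\le1/20$. If $k+1\ne k_0$, this difference is $\pm\delta b$. By (B2), its norm is at most $\delta(\sqrt\nu+1/20)<1/20$.

Suppose that $k+1=k_0$. By (8), (9) and (B2), $\|b^{[0]}\|\le3\nu(\sqrt\nu+0.01)\le4\nu^{3/2}$. The choice of $k_0$ gives $\|b\|\le4\nu^{3/2}/(480\nu^2)=\tau_0$. Since $\|c\|\le1$, (8) yields

$$\|\tau_0c-b\|_{w^+}^*\le3\sqrt\nu\cdot2\tau_0=\tfrac1{20}.$$

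This completes the induction.

**(c) Convergence.** On $\Omega$ we have $f(z)\le c^\top w$. For $k\ge k_0$, (10) and (B4) therefore give

$$f(\hat z^{[k]})-f^*\le240\,\nu^{3/2}(1+\delta)^{k_0-k}.$$

This also holds for $k<k_0$, because the left side is at most $1$. As $\nu\ge6$, we have $(1+\delta)^{k_0}\le480\nu^2e^{2\delta}\le500\nu^2$. Restoring the factor $B$ proves (6).

**(d) Matrix corrections.** Fix an iteration and put $r_i=\|P_ih\|_{H_i}$. By (11),

$$\sum_ir_i^2\le\tfrac1{64},\qquad \sum_ir_i\le\tfrac18\sqrt N. \tag{12}$$

Let $H_s=\nabla^2\phi_i(P_i(w+sh))$ for $0\le s\le1$, and hold $M_i$ at its value before the corrections. By (5) and (B1), the eigenvalues of $H_s^{1/2}M_i^{-1}H_s^{1/2}$ lie in $[1/2,3/2]$. Lemma 1 now gives

$$\begin{aligned}
\frac{\mathrm d}{\mathrm ds}V(H_s,M_i)&=\operatorname{tr}\big((M_i^{-1}-H_s^{-1})H_s'\big)\\
&\le\|H_s^{1/2}M_i^{-1}H_s^{1/2}-I\|_F\,\|H_s^{-1/2}H_s'H_s^{-1/2}\|_F\\
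&\le\tfrac12\sqrt d\cdot2\|P_ih\|_{H_s}\le2\sqrt d\,r_i .
\end{aligned}$$

By (12), one Newton step raises $\sum_iV(H_i,M_i)$ by at most $\sqrt{Nd}/4$. This sum is nonnegative, and by (5) it is initially at most $Nd$. By Lemma 2, the number of matrix corrections made by all nodes in $k$ iterations is at most

$$\Delta^{-2}\big(Nd+\tfrac k4\sqrt{Nd}\big).$$

**(e) Gradient corrections.** Let $g_i^+$ and $H_i^+$ be the derivatives at the new point, and let $M_i^+$ be the matrix after Step 1 of Algorithm 2. By (5) and (B1),

$$\|g_i^+-\hat g_i\|_{H_i^{-1}}\le2\sigma+2r_i,\qquad (M_i^+)^{-1}\preceq\tfrac{21}{20}(H_i^+)^{-1}\preceq2H_i^{-1}.$$

Step 2 therefore starts with squared error at most $16(\sigma^2+r_i^2)$. By Lemma 2 and (12), the number of gradient corrections made by all nodes in one iteration is at most

$$16\sum_i\big(1+r_i^2/\sigma^2\big)\le16N+\frac1{4\sigma^2}=O(N).$$

Each correction takes $O(n)$ bits and crosses each link at most once. Adding the counts from (a), (d) and (e), together with the end tags, proves (7). The last claim follows by taking the least $k$ with $\varepsilon_k\le\varepsilon$. ∎

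## Appendix II. Proof of Theorem 2

Let node 1 speak first. Put $Q=(100k\beta)^2$ and $K=k+2$, and note that

$$Q\ge16k\big(\beta+1+\ln(4Q)\big). \tag{13}$$

An input consists of tables $\pi_1,\dots,\pi_{k+1}$, each mapping $\{1,\dots,Q\}$ to itself. Node 1 holds the odd tables and node 2 holds the even ones.

A *path* is a sequence $a\in\{1,\dots,Q\}^K$ with $a_1=1$. It is *admissible* for a node if $a_{j+1}=\pi_j(a_j)$ for every table that the node holds. Exactly one path $a^*$ is admissible for both nodes.

**(a) Encoding the paths.** Set

$$q=1-4\theta,\qquad m=\lceil4\theta^{-2}\ln Q\rceil,\qquad p=\Big\lceil\frac{\ln(8/\theta)}{4\theta}\Big\rceil .$$

Then $q^p\le\theta/8$, and $mp\le n$ if $C$ is large enough.

There are unit vectors $v_1,\dots,v_Q\in\mathbb R^m$ whose pairwise inner products have absolute value at most $\theta$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability less than $Q^2e^{-m\theta^2/2}\le1$.

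Choose $p$ disjoint blocks of $m$ coordinates in $\mathbb R^n$. Let $u_j(a)$ be the vector $q^jv_{a_j}$ placed in block $j\bmod p$. With $s_j=(-1)^{j+1}$, define

$$x_a=\sum_ju_j(a),\qquad \lambda_a=\sum_js_ju_j(a),\qquad \ell_a(x)=\sum_{l<j}s_l\,u_l(a)^\top u_j(a)+\lambda_a^\top(x-x_a).$$

Every block of $x_a$ and of $\lambda_a$ has norm at most $q/(1-q^p)\le1$. Hence $x_a\in X$ and $\|\lambda_a\|\le\sqrt n$.

For two paths $a,a'$, let $J=\{j:a_j\ne a'_j\}$ and $S=\sum_{j\in J}q^{2j}$. Summing a geometric series in each block gives

$$\|x_a-x_{a'}\|^2\le\frac{4S}{(1-q^p)^2}\le5S. \tag{14}$$

Put $E(a,a')=\ell_{a'}(x_{a'})-\ell_a(x_{a'})$. Expanding the definitions gives

$$E(a,a')=\sum_{l<j}s_l\big(u_l(a')-u_l(a)\big)^\top u_j(a')+\sum_{l\ge j}s_l\,u_l(a)^\top\big(u_j(a)-u_j(a')\big).$$

A term vanishes unless its smaller index lies in $J$ and $p$ divides $j-l$. Grouping the terms by their smaller index, we obtain

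$$E(a,a')=\sum_{j\in J}q^{2j}(s_j+e_j),\qquad |e_j|\le\theta+\frac{4q^p}{1-q^p}\le2\theta .$$

Suppose that both paths are admissible for node 1. Then every even $j\in J$ has $j-1\in J$. Since $(1-2\theta)-q^2(1+2\theta)\ge3\theta$, pairing these indices and using (14) gives

$$E(a,a')\ge3\theta\sum_{j\in J\text{ odd}}q^{2j}\ge\tfrac32\theta S\ge\tfrac\theta4\|x_a-x_{a'}\|^2. \tag{15}$$

If both paths are admissible for node 2, then every odd $j\in J$ has $j-1\in J$. In that case the final bound in (15) holds for $-E(a,a')$.

**(b) The costs.** Define

$$f_1(x)=\max_a\Big\{\ell_a(x)+\tfrac\theta4\|x-x_a\|^2\Big\},\qquad f_2(x)=\max_a\Big\{-\ell_a(x)+\tfrac\theta4\|x-x_a\|^2\Big\},$$

where each maximum runs over the paths admissible for that node. Each cost is strongly convex and depends only on that node's tables. On $X$ its subgradients have norm at most $(1+\theta)\sqrt n$, so its oscillation is below $3n$.

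By (15) and its counterpart, $f_1(x_{a^*})=\ell_{a^*}(x_{a^*})=-f_2(x_{a^*})$. Selecting $a^*$ in both maxima then gives

$$f^*=0,\qquad f(x)\ge\tfrac\theta4\|x-x_{a^*}\|^2. \tag{16}$$

We give the nodes the convolutions of these costs with a fixed, sufficiently narrow mollifier. This preserves strong convexity, makes the costs infinitely differentiable, and changes their values on $X$ by an arbitrarily small amount. Assumption 2 then holds with $B=4n$. The protocol becomes a protocol on the tables.

**(c) The adversary.** We maintain a product set $\mathcal S_1\times\mathcal S_2$ of inputs with the uniform distribution, starting from all inputs. Its *deficiency* is the natural logarithm of the ratio of its initial size to its current size. Call a table entry *thin* if its entropy is at most $\ln Q-1/8$ nats. By subadditivity of entropy, the number of thin entries is at most eight times the deficiency.

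We claim that for $j=1,\dots,k+1$ the set can be chosen so that:

1. the first $j-1$ messages and the values $a_1^*,\dots,a_j^*$ are fixed;
2. the entry $\pi_j(a_j^*)$ is not thin;
3. the deficiency is at most $(j-1)(\beta+1+\ln(4Q))$.

This is clear for $j=1$. Assume it for some $j\le k$. By (13), at most $Q/2$ entries of $\pi_{j+1}$ are thin. By Pinsker's inequality, the law of $\pi_j(a_j^*)$ is within total variation distance $1/4$ of uniform. With probability at least $1/4$, it therefore points to an entry of $\pi_{j+1}$ that is not thin.

Fix one such value that has probability at least $1/(4Q)$. Then fix the most likely value of message $j$, among fewer than $2^{\beta+1}$ possibilities. The deficiency grows by at most $\ln(4Q)+\beta+1$. Both restrictions concern only the holder of $\pi_j$, so $\pi_{j+1}(a_{j+1}^*)$ is still not thin. This proves the claim.

**(d) Conclusion.** At $j=k+1$, all messages are fixed but $\pi_{k+1}(a_{k+1}^*)$ is not constant. Choose two remaining inputs that differ in this entry and agree on the other node's tables. That other node outputs the same point $\hat z$ on both inputs.

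The two true paths differ only in position $K$. The corresponding points $x_{a^*}$ therefore have squared distance at least $2(1-\theta)q^{2K}$. By (16), for one of the two inputs the unmollified objective error at $\hat z$ is at least

$$\frac{\theta(1-\theta)}8q^{2K}>\frac\theta{16}q^{2K}=\frac{\theta B}{64n}(1-4\theta)^{2k+4}.$$

The strict margin absorbs the mollification error. ∎
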